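# Interviewing the Sure Admits: The Instance-Optimal Cost of Diverse Cohort Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Should a committee keep interviewing applicants it is already sure to admit? If so, how much of its budget do they deserve? We study these questions in the diverse cohort selection problem of Schumann, Counts, Foster and Dickerson, where a cohort is worth a sum, over groups, of concave functions of the utility admitted from each group. We give an algorithm that, for all increasing concave functions and on every instance, matches the change-of-measure lower bound up to logarithmic factors and the cost of initialization. With $n$ applicants, its overhead is logarithmic in $n$, where earlier guarantees for general pure exploration are polynomial. For the square-root diversity objective we find the hardness in closed form, up to absolute constants. Sure admits do need further interviews, but the extra effort for a whole group is at most that needed for its hardest applicant. Finally, the SWAP sampling rule, which neglects sure admits, can need exponential cost with three applicants.

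> *"… the utility resulting from any small increase in wealth will be inversely proportionate to the quantity of goods previously possessed."* – Daniel Bernoulli (1738)

## 1 Introduction

When may a committee stop evaluating an applicant? If it wants the $K$ best individuals, it may stop once that applicant's fate is clear. A committee that values diversity is in a different position. The gain from giving a group one more seat depends on the strength of those already admitted from that group. An interview with a sure admit can therefore decide between two other people.

Schumann et al. (2019a) model interviews as pulls in a multi-armed bandit. They analyze their algorithm, SWAP, for linear objectives, and then run it on the diversity objective

$$w_{\rm div}(M)=\sum_i\sqrt{\textstyle\sum_{a\in M\cap P_i}u_a},$$

where the $P_i$ are groups and the $u_a$ are unknown utilities. They report occasional very large costs, which the usual hardness $\mathbf H=\sum_a\Delta_a^{-2}$, built from the gaps $\Delta_a$, does not predict well.

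In this paper we determine what diverse selection costs, including the cost of the sure admits. Our algorithm, SEAT, allows any strictly increasing concave function for each group. Let $\mathbf H^*$ be the constant in the instance-wise lower bound $\Omega(\mathbf H^*\log(1/\delta))$. At unit noise, SEAT finds the optimal cohort with probability $1-\delta$ using

$$O\big(n+\mathbf H^*[\log(1/\delta)+\log n+\log\log(e+\mathbf H^*)]\big)$$

pulls (Theorem 2). The constant is absolute. It does not depend on the number of groups, the cohort size, or the slopes and curvatures of the functions.

For $w_{\rm div}$ we then show that $\mathbf H^*$ is within absolute constants of $\mathbf H$ with each term divided by the utility admitted from that applicant's group, with a correction for unrepresented groups (Theorem 3). We also give three-applicant instances with $\mathbf H^*=\Theta(\epsilon^{-2})$ on which SWAP needs cost $\exp(\Omega(\epsilon^{-2}))$ (Theorem 4).

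## 2 Related Work

Chen et al. (2014) introduce combinatorial pure exploration with linear objectives, and the CLUCB algorithm that SWAP extends. The function $w_{\rm div}$ is due to Lin and Bilmes (2011). Schumann et al. (2019b) use it in experiments on tiered interviewing, again with theory for linear objectives. Singla et al. (2016) approximately maximize a submodular function from noisy marginal gains. We observe only individual utilities and seek the exact optimum.

Several methods cover general identification problems, including ours. Chen et al. (2017) use $O(\mathbf H^*[\log(1/\delta)+n^3+n\log(1/D)])$ pulls, where $D$ is the distance to the nearest instance with a different answer. They also show that an overhead of order $n$ is unavoidable in that generality. Track-and-Stop (Garivier and Kaufmann 2016) is optimal as $\delta\to0$, but the finite-confidence bounds for it and its relatives have terms polynomial in $n$ (Degenne et al. 2019; Poiani et al. 2025). For diversity objectives we replace $n^3+n\log(1/D)$ by $\log n+\log\log(e+\mathbf H^*)$.

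Huang et al. (2018) treat nonlinear objectives that are separable across arms, which $w_{\rm div}$ is not. Du et al. (2021) treat bottleneck objectives and monotone Lipschitz ones. Both use a separate confidence interval for each arm. Chen et al. (2017) observe that this wastes samples when only a sum matters, and Example 2 shows the same loss here. The need to sample an arm whose own status is clear also arises in finding all $\epsilon$-good arms, where the best arm sets the threshold (Mason et al. 2020).

Our algorithm borrows two ideas. From LUCB (Kalyanakrishnan et al. 2012) it takes the sampling of both sides of an unresolved comparison. From computing under uncertainty (Bruce et al. 2005) it takes *witness sets*: small sets of which any certificate must refine some member. What is new is a way to do this for sums over unknown sets of arms, with a constant number of witnesses and no union bound over subsets.

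## 3 Problem Formulation

There are $n$ arms, partitioned into known groups $P_1,\dots,P_G$. Arm $a$ has an unknown utility $u_a\ge0$. For a vector $v$ and a set $A$, write $v(A)=\sum_{a\in A}v_a$. A *cohort* is a set of $K$ arms, where $1\le K<n$. Its value is

$$w(M)=\sum_i\phi_i\big(u(M\cap P_i)\big),$$

where each $\phi_i:[0,\infty)\to\mathbb R$ is known, continuous, concave and strictly increasing. We assume that the optimal cohort $M^*$ is unique, and put

$$M_i=M^*\cap P_i,\qquad k_i^*=|M_i|,\qquad S_i=u(M_i).$$

An algorithm is *$\delta$-correct* if it returns $M^*$ with probability at least $1-\delta$ on every such instance.

**Seats.** Let $g_i(x,R)=\phi_i(R+x)-\phi_i(R)$ for $x,R\ge0$. This function is increasing in $x$ and nonincreasing in $R$. Rank each group by decreasing utility, breaking ties by index. Let $u_{i,k}$ be the $k$th utility, $P_{i,k}$ the first $k$ arms, and $S_{i,k}=u(P_{i,k})$. The *value of seat $(i,k)$* is

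$$\mu_{i,k}=g_i(u_{i,k},S_{i,k-1}),\qquad 1\le k\le|P_i|.$$

It is nonincreasing in $k$.

**Problem hardness.** The gap $\Delta_a$ is $w(M^*)$ minus the best value of a cohort that disagrees with $M^*$ on $a$. Let $\mathrm{Alt}$ be the closed set of vectors $v\in[0,\infty)^n$ under which $M^*$ is not the unique optimum. Call $N\in[0,\infty)^n$ *sufficient* if

$$\sum_aN_a(v_a-u_a)^2\ge1\quad\text{for all }v\in\mathrm{Alt}.$$

Define $\mathbf H^*\in(0,\infty)$ as the infimum of $\sum_aN_a$ over sufficient $N$.

**Strong and weak pulls.** A weak pull of $a$ costs $1$ and returns an independent $\mathcal N(u_a,\sigma^2)$ sample. A strong pull costs $j\ge1$ and has variance $\sigma^2/s$, where $s\ge1$. Let $\kappa=\min\{1,j/s\}$. Our upper bound needs only sub-Gaussian noise.

## 4 SEAT: An Algorithm for Concave Diversity Objectives

SEAT keeps lower and upper bounds on the value of every seat. The following example shows why such bounds must involve sure admits.

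**Example 1.** Take $w_{\rm div}$ with $K=2$, $P_1=\{1,2\}$, $P_2=\{3\}$, and

$$u^\pm=(0.64\pm\epsilon,\ 0.36,\ 0.04),\qquad 0<\epsilon\le0.01.$$

At $\epsilon=0$, the cohorts $\{1,2\}$ and $\{1,3\}$ are worth $1$, and $\{2,3\}$ is worth $0.8$. So arm 1 is a sure admit. Yet its utility alone decides the other seat: the optimum is $\{1,3\}$ under $u^+$ and $\{1,2\}$ under $u^-$, by a margin of about $\epsilon/8$.

The difficulty is to bound $S_{i,k-1}$ without first identifying the best $k-1$ arms of the group. For $k-1\ne k_i^*$, identifying them can be arbitrarily harder than the whole problem. We therefore enclose that set between two observable sets and use estimates that are monotone under inclusion.

We describe SEAT with weak pulls. If $j<s$, it uses strong pulls throughout, with $\sigma^2/s$ in place of $\sigma^2$. All ties are broken by index.

**Bounds for arms.** A *visit* to an arm makes two pulls, stored in separate streams $X$ and $Y$. Let $\bar X_{a,t}$ and $\bar Y_{a,t}$ be the means of the first $t$ entries for arm $a$. A *level* is a power of two. For $t=2^p$, put

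$$\beta_t=\log\frac{12n(p+1)^2}{\delta},\qquad\rho_t=\sigma\sqrt{2\beta_t/t}.$$

Since $\beta_{2t}\le2\beta_t$, the radius $\rho_t$ is nonincreasing. Let $t_a$ be the largest level not exceeding the number of visits to $a$. Let $\tau_a$ be the first level $t$ with $\bar X_{a,t}\ge3\rho_t$, or $\infty$ if there is none. Define

$$L_a=\max_{\text{levels }t\in[\tau_a,t_a]}(\bar X_{a,t}-\rho_t),\qquad U_a=\max\{L_a,\ \bar X_{a,t_a}+\rho_{t_a}\},$$

with $L_a=0$ while $t_a<\tau_a$. Thus $L_a>0$ exactly when $t_a\ge\tau_a$.

**Bounds for sums.** For a set $A$ and a level $m$, let

$$F_m^\pm(A)=\sum_{a\in A}\bar Y_{a,m\vee\tau_a}\ \pm\ \Big(\sum_{a\in A}\rho_{m\vee\tau_a}^2\Big)^{1/2},$$

where $\vee$ denotes the maximum. Write $F^\pm(A)$ for the choice $m=\min_{a\in A}t_a$, and set $F^\pm(\emptyset)=0$. These quantities are computable whenever $L_a>0$ for all $a\in A$.

**Lower bound for seat $(i,k)$.** All arms here are taken from $P_i$.

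- Among the $k$ arms with largest $U$, let $a_1$ have the least $L$. Put $x_{i,k}=L_{a_1}$.
- Let $A^+=\{a:U_a\ge x_{i,k}\}$. In $A^+$, let $a_2$ have the least $L$, and let $a_3$ have the fewest visits.

The witnesses are $\underline W_{i,k}=\{a_1,a_2,a_3\}$. With $x=x_{i,k}$, the bound is

$$\underline\mu_{i,k}=\begin{cases}g_i(x,0)&\text{if }k=1,\\ g_i\big(x,\max\{F^+(A^+)-x,\,0\}\big)&\text{if }k\ge2\text{ and }L_{a_2}>0,\\ 0&\text{otherwise.}\end{cases}$$

**Upper bound for seat $(i,k)$.** Again all arms are taken from $P_i$.

- Outside the $k-1$ arms with largest $L$, let $b_1$ have the largest $U$. Put $y_{i,k}=U_{b_1}$.
- Let $A^-=\{a:L_a>y_{i,k}\}$. Let $b_2$ have the largest $U$ outside $A^-$. If $A^-\ne\emptyset$, let $b_3$ have the fewest visits in $A^-$.

The witnesses are $\overline W_{i,k}=\{b_1,b_2,b_3\}$. With $\Lambda$ the sum of the $k-1$ largest values of $L$ in the group, the bound is

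$$\overline\mu_{i,k}=g_i\big(y_{i,k},\max\{F^-(A^-),\Lambda\}\big).$$

> **Algorithm 1: SEAT**
>
> Visit every arm once. Then repeat the following round.
>
> 1. Set all quotas $k_i=0$. Then, $K$ times, increment the quota of a group that maximizes $\overline\mu_{i,k_i+1}$ among those with $k_i<|P_i|$.
> 2. Call a pair $(i,l)$ with $k_i\ge1$ and $k_l<|P_l|$ *open* if either
>    - $i=l$ and $x_{i,k_i}\le y_{i,k_i+1}$, or
>    - $i\ne l$ and $\underline\mu_{i,k_i}\le\overline\mu_{l,k_l+1}$.
> 3. If no pair is open, return the $k_i$ arms with largest $L$ from each group $i$.
> 4. Choose an open pair $(i,l)$. Let $c$ minimize $\underline\mu_{c,k_c}$ among groups with $k_c\ge1$.
> 5. Visit each arm in $\underline W_{i,k_i}\cup\overline W_{l,k_l+1}\cup\underline W_{c,k_c}\cup\overline W_{c,k_c}$.

A round visits at most twelve arms and takes time polynomial in $n$. The open pair ensures progress when the quotas are right, and group $c$ ensures progress when they are wrong.

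**Analysis.** The benchmark is the standard change-of-measure bound (Garivier and Kaufmann 2016; Chen et al. 2017), restated for our costs. All proofs are in Appendix B.

**Theorem 1.** *Let $\delta<1/4$. Suppose a $\delta$-correct algorithm, run on $u$, returns $M^*$ at cost at most $B$ with probability at least $1/2$. Then $B\ge\kappa\sigma^2\mathbf H^*\log\frac1{4\delta}$.*

Our main result nearly attains this bound on every instance and at every confidence level.

**Theorem 2.** *For every instance and every $\delta\in(0,1)$, with probability at least $1-\delta$, SEAT returns $M^*$ at cost*

$$O\left(jn+\kappa\sigma^2\,\mathbf H^*\log\frac{n\log(e+\sigma^2\mathbf H^*)}{\delta}\right).$$

*The implied constant is absolute.*

With one group the problem is top-$K$ selection. Even there, the $\log n$ term (Chen, Li and Qiao 2017) and the iterated logarithm (Farrell 1964) are known to be unavoidable in expected cost on some instances.

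## 5 The Square-Root Diversity Function

### 5.1 Hardness in Closed Form

Now let every $\phi_i$ be the square root. Let

$$\lambda=\min_{a\in M^*}\big[w(M^*)-w(M^*\setminus\{a\})\big]>0$$

be the value of the least valuable filled seat. Put $V_i=S_i$ if $M_i\ne\emptyset$, and $V_i=\lambda^2$ otherwise. For $a\in P_i$, define

$$d_a=\Delta_a\sqrt{V_i},\qquad d_{(i)}=\min_{a\in P_i}d_a,\qquad\mathbf H_{\rm div}=\sum_i\frac1{V_i}\sum_{a\in P_i}\frac1{\Delta_a^2}.$$

**Theorem 3.** *For $w_{\rm div}$, we have $\frac1{16}\mathbf H_{\rm div}\le\mathbf H^*\le32\,\mathbf H_{\rm div}$. More precisely, every sufficient allocation has $N_a\ge1/(16d_a^2)$ for all $a$, and the following allocation is sufficient:*

$$N_a=\frac{16}{d_a^2}+\begin{cases}16/(k_i^*d_{(i)}^2)&\text{if }a\in M_i,\\0&\text{if }a\notin M^*.\end{cases}\tag{1}$$

The second term is the extra effort spent on admitted applicants. Summed over a group, it equals the first term for that group's hardest applicant. The next example shows that this order is necessary.

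**Example 2.** Each of two groups has $k$ arms of utility $1$ and one borderline arm. The borderline utilities are $1/2$ in group 1 and $1/2+\epsilon$ in group 2. Let $K=2k+1$ and $\epsilon\le1/(12\sqrt k)$. The optimum omits the borderline arm of group 1. The borderline gaps are $\Theta(\epsilon/\sqrt k)$, the other gaps are $\Theta(1/\sqrt k)$, and $V_i=\Theta(k)$. So $\mathbf H^*=\Theta(\epsilon^{-2})$.

Here $g(x,R)=x/(\sqrt{R+x}+\sqrt R)$, and

$$g\big(\tfrac12,k-6k\epsilon\big)\ge\frac{g(\frac12,k)}{\sqrt{1-4\epsilon}}\ge(1+2\epsilon)\,g\big(\tfrac12,k\big)\ge g\big(\tfrac12+\epsilon,k\big).$$

Lowering the sure admits of group 1 by a total of $6k\epsilon$ therefore gives a vector in $\mathrm{Alt}$. Hence every sufficient allocation spends at least $1/(36\epsilon^2)$ on them, a constant fraction of $\mathbf H^*$.

Separate intervals $u_a\pm r_a$ exclude these vectors only if the $k$ radii sum to less than $6k\epsilon$. That forces $\sum_ar_a^{-2}=\Omega(K\mathbf H^*)$, so certifying the answer arm by arm loses a factor of $K$.

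Other concave functions can make sure admits much more expensive. With $\phi_i(x)=1-e^{-x}$ on the same utilities, a total decrease of $2\epsilon$ already reaches $\mathrm{Alt}$. The sure admits then need an allocation of at least $k^2/(4\epsilon^2)$.

### 5.2 The Cost of Neglecting Sure Admits

We recall the SWAP sampling rule. It starts with one weak pull of each arm. Let $I_a$ be the information collected on $a$, counting a weak pull as $1$ and a strong pull as $s$. SWAP keeps information-weighted means $\hat u_a$ and radii

$$\mathrm{rad}_a=\sigma\sqrt{2\log(4n\,\mathrm{Cost}^3/\delta)/I_a}.$$

It computes an optimal cohort $M$ for $\hat u$. It then subtracts the radii on $M$, adds them off $M$, and computes an optimal cohort $\tilde M$ for the result. We clip both input vectors to $[0,1]$, the range of utilities in Schumann et al. (2019a).

Unless it stops, SWAP pulls the arm of largest radius in $M\triangle\tilde M$. An independent coin, with bias given by the *strong pull policy*, chooses the type of pull.

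**Theorem 4.** *Fix $\sigma,s,j,\delta$ and any strong pull policy. Combine the SWAP sampling rule with any rule for stopping and answering that stops when $M=\tilde M$. For all sufficiently small $\epsilon$, on one of the two instances of Example 1, the probability of returning $M^*$ at cost at most $\exp(10^{-7}/\epsilon^2)$ is at most $0.55+\delta$.*

On these instances $\mathbf H$ and $\mathbf H_{\rm div}$ are both $\Theta(\epsilon^{-2})$, and SEAT costs $O(\epsilon^{-2}\log\log(1/\epsilon))$. The theorem concerns exact identification. It does not contradict the good behavior that Schumann et al. report for their PAC relaxation.

## 6 Discussion

### 6.1 Benefits

SEAT needs only evaluations of the functions $\phi_i$. It requires no smoothness constants and never solves the program defining $\mathbf H^*$. Theorem 3 also shows where the work falls: at equal gaps, applicants from groups with less admitted utility need more evaluation.

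### 6.2 Limitations

The groups must form a single partition, so overlapping attributes are not covered. We have not optimized constants or run experiments, and we do not attain the exact leading constant as $\delta\to0$.

Our lower bound allows all nonnegative utilities. If utilities are known to lie in $[0,1]$ and every $u_a\le1-\eta$, restricting $\mathrm{Alt}$ to $[0,1]^n$ lowers $\mathbf H^*$ by at most $n/\eta^2$. Indeed, adding $\eta^{-2}$ to each $N_a$ handles all the removed vectors.

### 6.3 Design Choices

Theorems 1 and 2 show that one type of pull is enough, up to logarithmic factors and the initial cost $O(jn)$.

A bound on expected cost follows by parallel simulation, as in Chen et al. (2017). Run independent copies $p=1,2,\dots$ with confidence $\delta/8^p$, advance copy $p$ once every $2^p$ steps, and return the first answer. This procedure is $\delta$-correct. Copy $p$ is needed with probability at most $8^{1-p}$. If it succeeds, the total cost is $O(p2^p)$ times the bound of Theorem 2. So the expected cost has the order of that bound.

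## 7 Conclusion

Under a diversity objective, an applicant whose admission is certain can still be worth interviewing. We determined the resulting cost up to logarithmic factors for all increasing concave group objectives, and gave it in closed form for the square root. It remains open whether a similar guarantee holds for a fixed number of overlapping groups, such as gender and region together.

## A Table of Symbols

| Symbol | Meaning |
|---|---|
| $M_i,\ k_i^*,\ S_i$ | Optimal members of group $i$, their number, their total utility |
| $P_{i,k},\ S_{i,k}$ | Best $k$ arms of group $i$, their total utility |
| $g_i(x,R)$ | Gain from adding utility $x$ to a group total $R$ |
| $\mu_{i,k},\ \underline\mu_{i,k},\ \overline\mu_{i,k}$ | Value of a seat and its bounds |
| $t_a,\ \rho_t$ | Current level of arm $a$, radius at level $t$ |
| $L_a,\ U_a$ | Bounds on $u_a$ |
| $x_{i,k},\ y_{i,k}$ | Bounds on $u_{i,k}$ |
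| $F^\pm_m$ | Bounds for sums at level $m$ |
| $r_a,\ R_i$ | Precision needed for $u_a$ and for $S_i$ (Lemma 2) |

## B Proofs

### B.1 Optimal Cohorts and the Lower Bound

The first lemma is the usual optimality condition for separable concave allocation.

**Lemma 1.** *Under any utility vector, a cohort $M$ with quotas $k_i=|M\cap P_i|$ is the unique optimum if and only if:*

1. *within each group, every member has strictly larger utility than every nonmember; and*
2. *$\mu_{i,k_i}>\mu_{l,k_l+1}$ whenever $i\ne l$ and both seats exist.*

*Proof.* If either condition fails, some single swap does not decrease $w$. Suppose both hold. By condition 1, any other cohort with the same quotas is strictly worse. A cohort with different quotas $k'$ is worth at most $\sum_i\phi_i(S_{i,k_i'})$. This sum is obtained from $w(M)$ by removing seats from some groups and adding equally many to other groups. By condition 2 and monotonicity of seat values, each added seat is worth less than each removed seat. ∎

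**Proof of Theorem 1.** Halt the algorithm before its cost exceeds $B$. Let $I_a$ be the information collected on $a$, so that $\kappa\sum_aI_a\le B$. Let $v$ have a unique optimum other than $M^*$. The halted algorithm returns $M^*$ with probability $p\ge1/2$ under $u$ and $p'\le\delta$ under $v$. The chain rule and data processing for relative entropy give

$$\sum_a\mathbb E_u[I_a]\frac{(v_a-u_a)^2}{2\sigma^2}\ge p\log\frac1{p'}-\log2\ge\frac12\log\frac1{4\delta}.$$

Such vectors $v$ are dense in $\mathrm{Alt}$. Indeed, if $M'\neq M^*$ is at least as good as $M^*$, slightly raising a coordinate in $M'\setminus M^*$ makes it strictly better. Any remaining ties can then be removed by perturbation, since the set where two given cohorts tie is closed and nowhere dense.

By continuity the inequality holds on all of $\mathrm{Alt}$. So $N_a=\mathbb E_u[I_a]/(\sigma^2\log\frac1{4\delta})$ is sufficient, and the theorem follows. ∎

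### B.2 A Certificate of Cost $O(\mathbf H^*)$

The objects in this subsection are used only in the analysis. Fix a sufficient $N$ with positive entries and $\sum_aN_a\le2\mathbf H^*$. For $k_i^*\ge1$, put

$$q_i=\tfrac15\sqrt{k_i^*/N(M_i)},\qquad R_i=\sqrt{k_i^*}\,q_i.$$

Put $R_i=0$ if $k_i^*=0$. Define

$$r_a=\min\Big\{\frac1{5\sqrt{N_a}},\,q_i\Big\}\ \ (a\in M_i),\qquad r_b=\frac1{5\sqrt{N_b}}\ \ (b\notin M^*),$$

$$x_i^*=\min_{a\in M_i}(u_a-r_a),\qquad y_i^*=\max_{b\in P_i\setminus M_i}(u_b+r_b),$$

with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. Finally, let

$$\ell_i=\begin{cases}g_i(x_i^*,0)&\text{if }k_i^*=1,\\ g_i(x_i^*,S_i+R_i-x_i^*)&\text{if }k_i^*\ge2,\end{cases}\qquad h_i=g_i(y_i^*,S_i-R_i)\quad\text{if }k_i^*<|P_i|.$$

**Lemma 2.** *We have $\sum_ar_a^{-2}\le100\,\mathbf H^*$. Whenever the quantities exist:*

1. *$x_i^*>0$, $R_i\le S_i$, and $x_i^*>y_i^*$;*
2. *$\ell_i\le\mu_{i,k_i^*}$ and $h_i\ge\mu_{i,k_i^*+1}$;*
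3. *$\ell_i>h_l$ for $i\ne l$.*

*Proof.* First, $\sum_ar_a^{-2}\le25\sum_aN_a+25\sum_iN(M_i)\le100\,\mathbf H^*$.

Call $\sum_aN_a(v_a-u_a)^2$ the *price* of $v$. A nonnegative vector of price below $1$ is not in $\mathrm{Alt}$. Moving one arm $a$ by $r_a$ has price at most $1/25$. Moving every arm of $M_i$ by $R_i/k_i^*$ has price $1/25$.

Setting the utility of any $a\in M_i$ to zero gives a vector in $\mathrm{Alt}$, because $K<n$. Hence $N_au_a^2\ge1$, and both $r_a$ and $R_i/k_i^*$ are at most $u_a/5$. This gives $x_i^*>0$ and $R_i\le S_i$. It also shows that the vectors below are nonnegative.

Let $a$ attain $x_i^*$ and let $b$ attain $y_l^*$. Lower $a$ to $x_i^*$ and raise $b$ to $y_l^*$, at price at most $2/25$. For $i=l$, Lemma 1 gives $x_i^*>y_i^*$.

For $i\ne l$, also lower each arm of $M_l$ by $R_l/k_l^*$. If $k_i^*\ge2$, also raise each arm of $M_i\setminus\{a\}$ by

$$\frac{R_i+r_a}{k_i^*-1}\le\frac{4R_i}{k_i^*},$$

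where we used $r_a\le q_i\le R_i$. The total price is at most $(2+1+16)/25<1$, so $M^*$ remains the unique optimum. Under the new vector, swapping $a$ for $b$ changes $w$ by exactly $h_l-\ell_i$. This proves part 3.

Part 2 follows from the monotonicity of $g_i$. ∎

### B.3 Validity of the Bounds

Regard the streams $X$ and $Y$ as infinite tables drawn in advance. Then $\tau_a$ is a function of $X$ alone and does not depend on the order of visits. For the analysis, set $\bar Y_{a,\infty}=u_a$ and $\rho_\infty=0$, so that $F_m^\pm(A)$ is defined for every $A$.

**Lemma 3.** *There is an event $\xi$ of probability at least $1-\delta$ on which the following always hold.*

1. *$u_a-4\rho_{t_a}\le L_a\le u_a\le U_a\le u_a+2\rho_{t_a}$.*
2. *$L_a$ never decreases. If $L_a>0$, then $L_a\ge\max\{2\rho_{t_a},\,u_a-2\rho_{t_a}\}$.*
3. *For each level $m$, both $F_m^+$ and $F_m^-$ are nondecreasing under set inclusion.*
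4. *$S_{i,k}-2\sqrt k\rho_m\le F_m^-(P_{i,k})\le S_{i,k}\le F_m^+(P_{i,k})\le S_{i,k}+2\sqrt k\rho_m$.*

*Proof.* Let $\xi$ be the event that, for every level $m$, arm $a$ and seat $(i,k)$,

$$|\bar X_{a,m}-u_a|\le\rho_m,\qquad|\bar Y_{a,m}-u_a|\le\rho_m,\qquad F_m^-(P_{i,k})\le S_{i,k}\le F_m^+(P_{i,k}).$$

Each condition of the first two kinds fails with probability at most $2e^{-\beta_m}$. For the third kind, condition on $X$. The sum $\sum_{a\in P_{i,k}}(\bar Y_{a,m\vee\tau_a}-u_a)$ is then sub-Gaussian with variance proxy $\nu=\sigma^2\sum_{a\in P_{i,k}}1/(m\vee\tau_a)$. The squared radius in $F_m^\pm$ is at least $2\beta_m\nu$, so the same failure bound applies. There are $3n$ conditions per level, and therefore

$$\Pr[\xi^c]\le\frac\delta2\sum_{p\ge0}(p+1)^{-2}<\delta.$$

Assume $\xi$. If $t_a<\tau_a$, then $\bar X_{a,t_a}<3\rho_{t_a}$, so $u_a<4\rho_{t_a}$. Otherwise $L_a$ is at least $\bar X_{a,\tau_a}-\rho_{\tau_a}\ge2\rho_{\tau_a}$, and at least $\bar X_{a,t_a}-\rho_{t_a}$. Parts 1 and 2 follow.

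If $\tau_a<\infty$, then $u_a\ge2\rho_{\tau_a}$, and so $\bar Y_{a,m\vee\tau_a}\ge\rho_{m\vee\tau_a}$. This inequality also holds if $\tau_a=\infty$. Adding $a$ to a set thus raises the first sum in $F_m^\pm$ by at least $\rho_{m\vee\tau_a}$, and raises the radius by at most that amount. This proves part 3. Part 4 holds because the radius is at most $\sqrt k\rho_m$. ∎

We assume $\xi$ for the rest of B.3 and throughout B.4.

**Lemma 4.** *Every seat satisfies $\underline\mu_{i,k}\le\mu_{i,k}\le\overline\mu_{i,k}$ and $A^-\subseteq P_{i,k-1}$. If SEAT stops, it returns $M^*$.*

*Proof.* At least $k$ arms have $L_a\ge x_{i,k}$. Hence $u_{i,k}\ge x_{i,k}$ and $P_{i,k}\subseteq A^+$. Lemma 3(3,4) gives $F^+(A^+)-x_{i,k}\ge S_{i,k-1}$, which proves the lower bound.

All but at most $k-1$ arms have $U_a\le y_{i,k}$. Hence $u_{i,k}\le y_{i,k}$ and $A^-\subseteq P_{i,k-1}$. Both $F^-(A^-)$ and $\Lambda$ are therefore at most $S_{i,k-1}$, which proves the upper bound.

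At termination, the returned arms of group $i$ have $L_a\ge x_{i,k_i}$, and the other arms have $U_a\le y_{i,k_i+1}$. Since no pair is open, both conditions of Lemma 1 hold. ∎

### B.4 The Cost of SEAT

Call arm $a$ *settled* if $4\rho_{t_a}\le r_a$. By Lemma 3(1), a settled arm of $M_i$ has $L_a\ge x_i^*$, and a settled arm of $P_i\setminus M_i$ has $U_a\le y_i^*$. Since $x_i^*>y_i^*$, every settled arm of $P_i$ satisfies

$$U_a\ge x_i^*\ \Rightarrow\ L_a\ge x_i^*,\qquad\qquad L_a\le y_i^*\ \Rightarrow\ U_a\le y_i^*.\tag{2}$$

**Lemma 5.** *If $k\le k_i^*$ and all arms of $\underline W_{i,k}$ are settled, then $x_{i,k}\ge x_i^*$ and $\underline\mu_{i,k}\ge\ell_i$.*

*Proof.* The arm $a_1$ is among the $k$ with largest $U$, so $U_{a_1}\ge u_{i,k}\ge x_i^*$. By (2), $x_{i,k}\ge x_i^*$. This already proves the case $k=1$.

Next, $U_{a_2}\ge x_{i,k}$, so (2) gives $L_{a_2}\ge x_i^*>0$. Every arm of $A^+$ thus has utility at least $x_i^*$, and $A^+\subseteq M_i$. Let $m=t_{a_3}$. Since $a_3\in M_i$ is settled, $2\rho_m\le q_i$. Therefore

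$$F^+(A^+)\le F_m^+(M_i)\le S_i+2\sqrt{k_i^*}\rho_m\le S_i+R_i.$$

Monotonicity of $g_i$ finishes the proof. ∎

The upper bound needs more care, because $b_3$ may lie outside $M^*$ and be settled at a low level. Call a seat $(i,k)$ with $k>k_i^*$ *delayed* if $b_1$ and $b_2$ are settled but $\overline\mu_{i,k}>h_i$.

**Lemma 6.** *If $k>k_i^*$ and $b_1,b_2$ are settled, then $y_{i,k}\le y_i^*$. If the seat is delayed, then $k_i^*\ge1$ and $b_3$ exists. In that case, with $m=t_{b_3}$:*

1. *$2\rho_m>q_i$ and $L_{b_3}\ge2\rho_m$;*
2. *either $b_3$ has true rank at most $2k_i^*$ in $P_i$, or fewer than $2k_i^*$ arms of $P_i$ have $L_a\ge2\rho_m$.*

*Proof.* The arm $b_1$ is outside the $k-1$ with largest $L$, so $L_{b_1}\le u_{i,k}\le y_i^*$. By (2), $y_{i,k}\le y_i^*$. Next, $L_{b_2}\le y_{i,k}$, so (2) gives $U_{b_2}\le y_i^*$. Every arm of $P_i\setminus A^-$ thus has utility at most $y_i^*$, and $M_i\subseteq A^-$.

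Suppose the seat is delayed. Monotonicity of $g_i$ forces

$$\max\{F^-(A^-),\Lambda\}<S_i-R_i.\tag{3}$$

As $\Lambda\ge0$, we have $k_i^*\ge1$, so $A^-\ne\emptyset$. Moreover,

$$F^-(A^-)\ge F_m^-(M_i)\ge S_i-2\sqrt{k_i^*}\rho_m,$$

and so $2\rho_m>q_i$. Every arm of $A^-$ has $L_a>0$ and level at least $m$. Lemma 3(2) then gives $L_{b_3}\ge2\rho_m$, and $L_a\ge u_a-2\rho_m$ for all $a\in M_i$.

If $k-1\le2k_i^*$, then $b_3\in A^-\subseteq P_{i,k-1}$ has rank at most $2k_i^*$. Otherwise, suppose that $2k_i^*$ arms have $L_a\ge2\rho_m$. At least $k_i^*$ of them lie outside $M_i$. Summing $L$ over $M_i$ and $k_i^*$ such arms gives

$$\Lambda\ge(S_i-2k_i^*\rho_m)+2k_i^*\rho_m=S_i,$$

contradicting (3). ∎

**Lemma 7.** *In every round that does not stop, either an unsettled arm is visited, or one of the seats $(l,k_l+1)$ and $(c,k_c)$ is delayed.*

*Proof.* Suppose neither happens.

First let $k_i=k_i^*$ for all groups. For the chosen open pair, Lemmas 5 and 6 give

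$$x_{i,k_i}\ge x_i^*,\qquad\underline\mu_{i,k_i}\ge\ell_i,\qquad y_{l,k_l+1}\le y_l^*,\qquad\overline\mu_{l,k_l+1}\le h_l.$$

By Lemma 2 the pair is not open, a contradiction.

Otherwise there are groups $o$ and $z$ with $k_o>k_o^*$ and $k_z<k_z^*$.

If $k_c\le k_c^*$, then $c\ne o$. By Lemma 5, the choice of $c$, Lemma 4 and Lemma 2(2),

$$\ell_c\le\underline\mu_{c,k_c}\le\underline\mu_{o,k_o}\le\mu_{o,k_o}\le\mu_{o,k_o^*+1}\le h_o.$$

If $k_c>k_c^*$, then $c\ne z$. When Step 1 allotted seat $(c,k_c)$, the next seat of group $z$ was some $(z,k')$ with $k'\le k_z^*$. Since $(c,k_c)$ has settled witnesses and is not delayed,

$$h_c\ge\overline\mu_{c,k_c}\ge\overline\mu_{z,k'}\ge\mu_{z,k'}\ge\mu_{z,k_z^*}\ge\ell_z.$$

Both conclusions contradict Lemma 2(3). ∎

**Proof of Theorem 2.** Let $\theta(r)$ be the least level $t$ with $\rho_t\le r$. At most $\sum_a\theta(r_a/4)$ rounds visit an unsettled arm.

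Charge every other non-final round to the triple $(i,m,b_3)$ of a delayed seat supplied by Lemma 7. The arm $b_3$ is visited in that round while at level $m$. So each triple is charged at most $m$ times.

Fix $i$ and $m$. At most $2k_i^*$ charged arms have rank at most $2k_i^*$. Fewer than $2k_i^*$ other arms are charged. Otherwise, when the $(2k_i^*)$th such arm is first charged, all $2k_i^*$ of them have $L_a\ge2\rho_m$, because $L_a$ never decreases. This contradicts Lemma 6(2).

By Lemma 6(1), charged levels satisfy $m<\theta(q_i/2)$, so they sum to less than $\theta(q_i/2)$. Since $r_a\le q_i$ on $M_i$, the number of non-final rounds is at most

$$\sum_a\theta(r_a/4)+\sum_{i:\,k_i^*\ge1}4k_i^*\,\theta(q_i/2)\le5\sum_a\theta(r_a/4).$$

SEAT therefore stops after at most $2n+120\sum_a\theta(r_a/4)$ pulls, and it is correct by Lemma 4.

It remains to bound $\theta$. Put $\zeta=\sigma^2/r^2$, and recall that $\beta_1=\log(12n/\delta)\ge1$. If $\theta(r)=2^p>1$, minimality gives

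$$2^p<4\zeta(\beta_1+2\log p)\le8\zeta\beta_12^{p/2}.$$

Hence $p<2\log_2(8\zeta\beta_1)$. Substituting into the first inequality yields

$$\theta(r)=O\big(1+\zeta[\beta_1+\log\log(e+\zeta)]\big).$$

Summing over arms and using $\sum_ar_a^{-2}\le100\,\mathbf H^*$ proves the theorem for weak pulls. For strong pulls, replace $\sigma^2$ by $\sigma^2/s$ and multiply by $j$. ∎

### B.5 The Square-Root Objective

**Proof of Theorem 3.** Write $g(x,R)=\sqrt{R+x}-\sqrt R$. Note that $\lambda\le\sqrt{V_i}$ for every group.

*Necessity.* It suffices to find, for each arm $a$, a vector in $\mathrm{Alt}$ that differs from $u$ only at $a$, and by at most $4d_a$.

For $a\in M_i$, lower $u_a$ by $\min\{u_a,2d_a\}$. If it reaches zero, the vector is in $\mathrm{Alt}$. Otherwise $w(M^*)$ falls by at least $2d_a/(2\sqrt{S_i})=\Delta_a$, while cohorts without $a$ are unchanged.

For $b\in P_l\setminus M_l$, let $M'$ be a best cohort containing $b$. We claim that $M'$ has at most $k_l^*$ other members in $P_l$. If not, optimality within the group shows that $M'$ contains $M_l$ and another arm $b'\in P_l\setminus(M_l\cup\{b\})$. Some other group $i$ then has fewer than $k_i^*$ members in $M'$, and by optimality they all lie in $M_i$. Replacing $b'$ by some $a\in M_i\setminus M'$ gains at least

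$$g(u_a,S_i-u_a)-g(u_{b'},S_l),$$

which is positive because $M^*$ is the unique optimum. This contradiction proves the claim.

Thus $S'=u(M'\cap P_l)\le S_l+u_b\le2V_l$. Here we used $u_b<S_l$ if $M_l\ne\emptyset$, and $\sqrt{u_b}<\lambda$ otherwise. Also $\Delta_b\le\lambda\le\sqrt{V_l}$, since $b$ can replace the arm attaining $\lambda$. Now raise $u_b$ by

$$2\Delta_b\sqrt{S'}+\Delta_b^2\le(2\sqrt2+1)\,d_b<4d_b.$$

This raises $w(M')$ by $\Delta_b$ and leaves $w(M^*)$ unchanged.

*Sufficiency.* The allocation (1) has total at most $32\,\mathbf H_{\rm div}$. Let $v\ge0$ satisfy $\sum_aN_a(v_a-u_a)^2<1$. Then, using Cauchy–Schwarz for the second bound,

$$|v_a-u_a|\le\frac{d_a}4,\qquad\sum_{a\in M_i}|v_a-u_a|\le\frac{k_i^*d_{(i)}}4.\tag{4}$$

For $a\in M_i$ we have $\Delta_a\le g(u_a,S_i-u_a)\le u_a/\sqrt{S_i}$. So $d_a\le u_a$, and $\frac34u_a\le v_a\le\frac54u_a$. We now check the two conditions of Lemma 1 under $v$.

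Let $a\in M_i$ and $b\in P_i\setminus M_i$. Under $u$, swapping them loses at most $(u_a-u_b)/\sqrt{S_i}$ and at least $\max\{\Delta_a,\Delta_b\}$. Hence $u_a-u_b\ge\max\{d_a,d_b\}$, and (4) gives $v_a>v_b$.

Next, let $a$ minimize $v_a$ over $M_i$, and let $b\in P_l\setminus M_l$ with $l\ne i$. Under $u$, swapping them loses

$$\Gamma=g(u_a,S_i-u_a)-g(u_b,S_l)\ge\max\{\Delta_a,\Delta_b\}.$$

We show that, on passing to $v$, the first term falls by less than $\Gamma/2$ and the second rises by at most $\Gamma/2$. We use

$$\partial_xg=\frac1{2\sqrt{R+x}},\qquad|\partial_Rg|\le\frac{x}{4R\sqrt{R+x}}.$$

For the first term, move $x$ from $u_a$ to $v_a$, and then $R$ from $u(M_i\setminus\{a\})$ to $v(M_i\setminus\{a\})$. Throughout, $R+x\ge\frac34S_i$. By (4), the first move changes $g$ by at most $\Delta_a/(4\sqrt3)$. The second move occurs only if $k_i^*\ge2$, and during it

$$R\ge\tfrac45\,v(M_i\setminus\{a\})\ge\tfrac45(k_i^*-1)v_a\ge\tfrac25k_i^*v_a.$$

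By (4), it changes $g$ by at most $5\Delta_a/(16\sqrt3)$. The total is less than $\Delta_a/2$.

For the second term, suppose first that $M_l\ne\emptyset$. Move $R$ from $S_l$ to $v(M_l)$, and then $x$ from $u_b$ to $v_b$. Throughout, $R\ge\frac34S_l$. Since $u_b\le S_l/k_l^*$, the two changes are at most $\Delta_b/(6\sqrt3)$ and $\Delta_b/(4\sqrt3)$. Their sum is less than $\Delta_b/2$.

If $M_l=\emptyset$, put $\gamma=\lambda-\sqrt{u_b}$. Then $\Delta_b\le\gamma\le\min\{\Gamma,\lambda\}$, and

$$v_b\le(\lambda-\gamma)^2+\gamma\lambda/4\le(\lambda-\gamma/2)^2.$$

So $\sqrt{v_b}-\sqrt{u_b}\le\Gamma/2$.

Both conditions of Lemma 1 hold under $v$, and hence $v\notin\mathrm{Alt}$. ∎

### B.6 The Lower Bound for SWAP

**Proof of Theorem 4.** Given the coins, the weighted mean of the first $p$ pulls of an arm is Gaussian with variance $\sigma^2/I_a$. After those pulls, $\mathrm{Cost}\ge p$. So on either instance, except with probability at most $\sum_{a}\sum_p\delta/(2np^3)\le\delta$, we always have $|\hat u_a-u_a|\le\mathrm{rad}_a$ for every $a$.

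On this event, arm 1 is never pulled when $\mathrm{rad}_1\le0.01$. Suppose it were. Then $1\in M\triangle\tilde M$, so $\{2,3\}$ is optimal for some $v\in[0,1]^3$ with $|v_a-u_a|\le2\,\mathrm{rad}_a$ for all $a$. In particular, $v_1\ge0.61$. The other arm of $M\triangle\tilde M$ also has radius at most $0.01$.

- If it is arm 2, then $v_2\le0.38<v_1$, so $\{1,3\}$ beats $\{2,3\}$.
- If it is arm 3, then $\sqrt{v_3}\le\sqrt{0.06}<\sqrt{1.61}-1\le\sqrt{v_1+v_2}-\sqrt{v_2}$, so $\{1,2\}$ beats $\{2,3\}$.

Both cases are contradictions.

Let $B=\exp(10^{-7}/\epsilon^2)$. Modify the algorithm to halt without an answer if its cost would exceed $B$, or if, after initialization, it would pull arm 1 with $\mathrm{rad}_1\le0.01$. The modified algorithm always has

$$I_1\le I:=2\cdot10^4\,\sigma^2\log(12B^3/\delta)+s.$$

The two instances differ only at arm 1, so the relative entropy between its transcripts is at most $2\epsilon^2I/\sigma^2$. By Pinsker's inequality, their total variation distance is at most $\epsilon\sqrt I/\sigma$. As $\epsilon\to0$, this tends to $\sqrt{0.006}<0.1$.

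The correct answers differ, so for small $\epsilon$ the two success probabilities of the modified algorithm sum to at most $1.1$. For the original algorithm, the probabilities of success within cost $B$ therefore sum to at most $1.1+2\delta$. One of them is at most $0.55+\delta$. ∎
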